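# BALANCE AND REPEL: MARGINAL-PRESERVING STRATIFICATION OF $d$ AXES WITH $\Theta(d\log d)$ SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of generated candidates should cover many successful categories without changing the law of any one candidate. Exploration via Marginal-Preserving Stratification (EMPS) pursues this goal on two axes by sampling every cell of their joint grid. Its expected coverage is at least that of either single-axis scheme, whatever the categories are. For $d$ axes, the grid has exponentially many cells. We prove that the same guarantee needs only $\Theta(d\log d)$ samples when each axis has a bounded number of strata. More precisely, let independent axes have $q_1,\dots,q_d$ equally likely strata, and put $D=\sum_j(q_j-1)$. For large $D$, our design, Balanced Repulsive Stratification (BRS), works at every batch size $M\ge0.55\,D\ln D$ divisible by the $q_j$. It preserves marginals and expected success count. It finds every category at least as often as each of the $d$ single-axis schemes, with no error term, and we characterize when the gain is strict. Conversely, no coupling has this guarantee when $M\le0.5\,D\ln D$. The necessary budget is therefore determined asymptotically within a factor of $1.1$.

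## 1 INTRODUCTION

In motif scaffolding, each candidate is expensive to generate and evaluate, and repeated successes of one structural type add little. The S³-Scaffold paper (Anonymous, 2027) addresses this with EMPS. It divides scaffold layout and one Gaussian coordinate of the diffusion noise into ten strata each, and draws one trajectory from each of the 100 cells. Its main coverage result, Theorem 2, states that for every fixed category map

$$\mathbb EK_{\rm Joint}\ \ge\ \mathbb EK_{\text{single axis}}\ \ge\ \mathbb EK_{\rm IID},$$

where $K$ counts the successful categories in the batch. The user therefore need not know which of the two axes matters.

A generator has many more than two independent sources of randomness, and one would like the same protection for all of them. Two obstacles arise. **Grid size**: the proof compares a partition with its refinements, and the common refinement of $d$ axes has $\prod_jq_j$ cells. **Interactions**: Latin hypercube sampling balances every axis with few samples, but it misses some categories more often than independent sampling does.

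We overcome both by adding a weak repulsion to an exactly balanced batch. We make three contributions:

- **Coverage for many axes.** We extend the EMPS theorem to $d$ axes and reduce the required batch size from $\prod_jq_j$ to about $0.55\,D\ln D$ (Theorems 1 and 2).
- **Strict and additive gains.** We identify all equality cases and bound the probability of missing a category by a quantity to which every axis contributes (Theorem 2).
- **A nearly matching converse.** Every coupling with this guarantee needs more than $0.5\,D\ln D$ samples. Couplings with nonpositively correlated cell counts need the whole grid (Theorem 3).

## 2 Related work

**Refinement of strata.** The closest classical result says that refining a proportional stratification makes the sample maximum of any function stochastically larger. Goldstein et al. (2011, Theorem 3.1) give a proof and attribute it to Ermakov, Zhigljavsky and Kondratovich. Applied to indicators, it yields the coverage ordering of Anonymous (2027). To our knowledge, sampling the common refinement was the best available way to obtain this ordering for several axes at once. Our batches can occupy an exponentially small fraction of that refinement.

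**Latin hypercubes and coupled generation.** Latin hypercube sampling (McKay et al., 1979) has variance at most $M/(M-1)$ times that of independent sampling (Owen, 1997). Its negative dependence on structured test sets is studied by Doerr & Gnewuch (2021). Roy (2026) combines exact Latin margins with an equal-volume partition while keeping unbiasedness. Jia et al. (2026) and Li et al. (2026) use marginal-preserving couplings for diffusion and language models. We require an exact comparison on every measurable set, which Latin hypercubes do not satisfy (Section 4.1).

**Repulsion and entropic independence.** Rouault et al. (2024) prove concentration of the worst-case integration error for kernel-based Gibbs measures. BRS uses a Gibbs weight of this kind, restricted to balanced batches. Our inequality (6) is the generating-polynomial form of 1-entropic independence (Anari et al., 2021, Theorem 4). That work derives the property from log-concavity, whereas we establish it directly under $d$ overlapping balance constraints.

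**Proof techniques.** Fourier inversion for exactly balanced arrays follows the tradition of Kuperberg et al. (2017), and writing a pair interaction as a Gaussian average is the Hubbard–Stratonovich transformation. Iterating a Poincaré inequality over derivatives comes from higher-order concentration (Adamczak & Wolff, 2015; Götze & Sambale, 2018). Appendix D.2 uses the fixed-point equation of Baum & Eagon (1967). The converse sums maximized likelihoods, as in Shtarkov (1987).

## 3 METHOD

### 3.1 Coverage problem

Fix a reference generator with path law $\mathbb P_{\rm ref}$. An *axis* is a label of the path. We assume $d$ independent axes, the $j$th uniform on $\mathbb Z_{q_j}$, where $2\le q_j\le q$. A path's *cell* is its vector of labels $x=(x(1),\dots,x(d))$. It has the uniform law $\mu$ on $\Omega=\prod_j\mathbb Z_{q_j}$. We write $\nu(f)=\sum_x\nu(x)f(x)$ and $D=\sum_j(q_j-1)$. The batch size $M$ is always divisible by every $q_j$.

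**Evaluation.** A map $\kappa$, fixed before sampling, assigns each path a category in $\{0,1,2,\dots\}$, where $0$ means failure. If $N_c$ paths in the batch have category $c$, set

$$S_+=\sum_{c>0}N_c,\qquad K=\sum_{c>0}\mathbf 1\{N_c>0\}.\tag{1}$$

**Plans.** A *plan* is a random array $X=(X_1,\dots,X_M)\in\Omega^M$. Given the plan, slot $i$ independently draws a path from $\mathbb P_{\rm ref}$ conditioned on cell $X_i$. An array is *balanced* if each stratum of each axis $j$ occurs exactly $M/q_j$ times.

**Comparison schemes.** Scheme $(j)$ draws $M/q_j$ independent paths within each stratum of axis $j$. Scheme IID draws $M$ independent paths. Let $p_c(x)$ be the probability of category $c$ in cell $x$. Let $p_{c,j}(b)$ be its average over $\{x(j)=b\}$, and put $\bar p_c=\mu(p_c)$. The probabilities of missing $c$ are

$$A_c^{\rm plan}=\mathbb E\prod_i\bigl(1-p_c(X_i)\bigr),\quad A_c^{(j)}=\prod_b\bigl(1-p_{c,j}(b)\bigr)^{M/q_j},\quad A_c^{\rm IID}=(1-\bar p_c)^M.\tag{2}$$

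### 3.2 Balanced Repulsive Stratification

Put $a=\sqrt{D/M}$, which will be small, and define

$$r(x,y)=\frac1D\sum_j\bigl(q_j\mathbf 1\{x(j)=y(j)\}-1\bigr),\quad \psi(u)=\frac{1-\sqrt{1-4u}}2,\quad W=a\,\psi(ar)^2.\tag{3}$$

Here $\psi$ is the Catalan generating function. Its identity $\psi=u+\psi^2$ lets the single kernel $W$ control interactions of every order.

Let $\nu_{\mathbf x}$ be the empirical measure of an array $\mathbf x$. The BRS plan has law

$$P(\mathbf x)\ \propto\ \mathbf 1\{\nu_{\mathbf x}\in\mathcal R\}\,\exp\Bigl(-\frac12\sum_{i,i'}W(x_i,x_{i'})\Bigr).\tag{4}$$

The convex set $\mathcal R$ is defined in Appendix B.2. Membership forces balance and excludes only an exponentially small fraction of balanced arrays. The law $P$ depends on neither the generator nor $\kappa$.

### 3.3 Exact marginals and coverage

**Theorem 1 (Marginal preservation and product domination).** *For every $q\ge2$ there is $M_0(q)$ with the following property. If*

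$$M\ge\max\{M_0(q),\ 0.55\,D\ln D\},\tag{5}$$

*then the BRS plan is well defined and balanced, and every slot has path law $\mathbb P_{\rm ref}$. For every $f:\Omega\to[0,\infty)$,*

$$\mathbb E_P\prod_{i=1}^Mf(X_i)\le\mu(f)^M,\tag{6}$$

*with equality only when $f$ is constant.*

**Theorem 2 (Successful-category coverage on all axes).** *Assume (5). For every category map, every $c>0$ and every axis $j$, we have $A_c^{\rm BRS}\le A_c^{(j)}\le A_c^{\rm IID}$. Moreover,*

$$\mathbb EK_{\rm BRS}\ge\max_{1\le j\le d}\mathbb EK_{(j)}\ge\mathbb EK_{\rm IID},\qquad \mathbb ES_{+,\rm BRS}=\mathbb ES_{+,(j)}=\mathbb ES_{+,\rm IID}.\tag{7}$$

*The gain over scheme $(j)$ is strict if and only if some $c>0$ has $A_c^{(j)}>0$ and $p_c$ is not a function of $x(j)$ alone. Finally, with variances taken over a uniform stratum,*

$$A_c^{\rm BRS}\le\Bigl(1-\bar p_c-\frac13\sum_{j=1}^d\operatorname{Var}(p_{c,j})\Bigr)^M.\tag{8}$$

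Appendices A–D prove both theorems.

**Remark 1 (Relation to EMPS).** Take axis 1 to be the 100 joint cells of EMPS. Scheme $(1)$ is then $M/100$ independent Joint EMPS batches. So (7) places BRS above the whole ordering of Anonymous (2027) at equal batch size, and does so for $d-1$ further axes at once. Such axes are available in that sampler. Its Appendix E.2 shows that the vector of projected innovations is standard Gaussian and independent of the layout. Quantile labels of its coordinates in any orthonormal basis are therefore independent axes.

### 3.4 The necessary budget

The converse allows dependence within cells as well. Take the generator whose path is a point of $\Omega\times[0,1]$, with law $\mu\otimes\mathrm{Leb}$. Call a joint law of $M$ such points *universal* if it misses each measurable set with probability at most that of every scheme $(j)$. This is the coverage ordering in (7) for maps with one successful category. Let

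$$p_*=\prod_j\frac{M!}{((M/q_j)!)^{q_j}\,q_j^M}$$

be the probability that an IID array is balanced.

**Theorem 3 (Lower bound).** *A universal law is almost surely balanced, and it can exist only if*

$$\frac{M!}{M^M}\le p_*.\tag{9}$$

*In particular, $M>\frac12D\ln D$ whenever $D\ge D_0(q)$. If the counts of distinct cells also have nonpositive covariances, then $M\ge\prod_jq_j$.*

Appendix E gives the proof. For fixed $q$ and large $D$, the least batch size $M_{\min}$ of a universal law thus satisfies

$$0.5\,D\ln D<M_{\min}\le0.55\,D\ln D+q!.$$

## 4 Exact comparisons

### 4.1 Balance alone is insufficient

In a Latin hypercube sample, the label columns are independent uniform balanced strings. Take two axes with $q$ strata each, and let the only successful category be the event that their labels differ. The batch misses it when the columns coincide, which has probability $((M/q)!)^q/M!$. For every $M$ this exceeds the IID value $q^{-M}$.

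### 4.2 Negative correlation is too restrictive

Independent slots have $\operatorname{Cov}(N_x,N_y)=-\sum_i\Pr(X_i=x)\Pr(X_i=y)\le0$ for distinct cells $x,y$, where $N_x$ counts slots in cell $x$. By Theorem 3, no ordinary stratification, however its strata are chosen, is universal with fewer than $\prod_jq_j$ samples. The same holds for any design with negatively associated cell counts.

### 4.3 Batches of 100

At $M=100$, an axis with 100 strata contributes exactly the factor $M!/M^M$ to $p_*$, and any further axis violates (9). Thus no coupling at this budget matches both Joint EMPS and stratification of one more independent axis. A larger batch in Remark 1 is unavoidable.

## 5 Discussion

Like the theorem it extends, our result concerns fixed categories and sampling before rollout reweighting. It does not address fixed-size subsets or pool-dependent clustering, and we report no experiments.

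The result determines a sample budget. The constant $M_0(q)$ is large and has not been optimized. Drawing a plan from (4) needs no generator calls, but we do not claim a polynomial-time algorithm for it. Efficient sampling and the gap between $0.5$ and $0.55$ remain open.

## 6 Conclusion

One marginal-preserving batch can match stratification on each of $d$ independent axes, for all category maps at once. With boundedly many strata per axis, $\Theta(d\log d)$ samples are necessary and sufficient.

---

**Appendix guide.** Inequality (6) says that a certain polynomial on probability measures is maximized at $\mu$. Appendix A studies the kernel. Appendix B represents the polynomial as an integral and constructs $\mathcal R$. Appendix C compares measures in $\mathcal R$ with $\mu$, up to an exponentially small error. Appendix D removes that error and shows that every maximizer lies in $\mathcal R$. Appendix E proves the converse.

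In Appendices A–D, $q$ is fixed and $M$ is large. Asymptotic notation is uniform over all axis sizes with $M\ge0.55D\ln D$, and its constants may depend on $q$. Considering $D\le\sqrt M$ and $D>\sqrt M$ separately gives $a=o(1)$. Hence $D\ln(1/a)=o(M)$ and $|\Omega|\le2^D=e^{o(M)}$. The symbol $\gamma$ denotes a positive constant depending only on $q$, which may change between lines.

We use the Hoeffding and Bernstein inequalities, Gaussian concentration, and nets of the sphere in their standard forms (Vershynin, 2018). We also use the following case of the Brascamp–Lieb inequality (1976). A probability density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq I/2$, satisfies

$$\mathbb E|F-\mathbb EF|^2\le2\,\mathbb E|\nabla F|^2.\tag{10}$$

It applies entrywise to complex tensors. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms.

## A The repulsive kernel

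### A.1 Features

Let $\xi_j(b)=\sqrt{q_j}\,(e_b-\mathbf 1/q_j)$, a vector in the zero-sum subspace of $\mathbb R^{q_j}$. Put $\xi(x)=(\xi_j(x(j)))_j\in\mathbb R^D$. Then

$$\xi(x)\cdot\xi(y)=Dr(x,y),\quad|\xi|^2=D,\quad\mu(\xi)=0,\quad\mu(\xi\xi^\top)=I,\quad\mu(e^{u\cdot\xi})\le e^{q|u|^2/2},$$

the last by Hoeffding's lemma. An array is balanced exactly when $\sum_i\xi(x_i)=0$.

Powers of kernels are entrywise, and $\preceq$ is the positive semidefinite order. Set $\Gamma=a\psi(ar)$. The series of $\psi$ has nonnegative coefficients, so $\Gamma,W\succeq0$ by the Schur product theorem. From $\psi=u+\psi^2$ and $|\psi(u)|\le2|u|$,

$$\Gamma=a^2r+W,\qquad\Gamma^2=aW\preceq a\Gamma,\qquad0\le W(x,y)\le4a^3r(x,y)^2.\tag{11}$$

The kernel $W$ is translation invariant. Hence $\bar W=\mu(W(x,\cdot))$ is constant and $W-\bar W\succeq0$. Let $k(x)\in\mathbb R^\Omega$ be column $x$ of the positive square root of $W-\bar W$, and put

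$$\Phi=(\xi/\sqrt M,\ k).$$

Then $\mu(\Phi)=0$ and $\Phi(x)\cdot\Phi(y)=\Gamma(x,y)-\bar W$. Also $\Phi(x+y)=O_y\Phi(x)$, where the orthogonal map $O_y$ permutes coordinates within each block.

### A.2 Kernel estimates

**Lemma 1.** *Let $\nu$ be a probability measure on $\Omega$ and $h$ a signed measure of total mass zero.*

(a) *$|\Phi|^2\le2a^2$ and $|k|^2\le4a^3$. If $\nu(\xi\xi^\top)\preceq2I$, then $\nu(W(x,\cdot))\le8a/M$ for all $x$, $\nu(kk^\top)\preceq(8a/M)I$, and a standard Gaussian vector $g$ satisfies*

$$\Pr\{\nu((g\cdot k)^2)>\sqrt a\}\le e^{-M/(64\sqrt a)}.\tag{12}$$

(b) *$|h(\Phi^{\otimes n})|^2\le a^{n-1}|h(k)|^2$ for $n\ge2$.*

(c) *$|\mu(\Phi^{\otimes n})|^2=O(a^{n-1}/M^2)$, uniformly in $n\ge3$.*

(d) *If $\nu(\xi)=0$, then $\|\nu/\mu-1\|_\infty^2\le e^{o(M)}|\nu(k)|^2$.*

*Proof.* (a) The norm bounds follow from the diagonals of $\Gamma$ and $W$. The hypothesis gives $\nu(r(x,\cdot)^2)\le2/D$, so $\nu(W(x,\cdot))\le8a^3/D=8a/M$. Since $W-\bar W\preceq W$, the top eigenvalue of $\nu(kk^\top)$ is at most that of the nonnegative matrix $(W(x,y)\nu(y))$. This is at most its largest row sum. Thus $g\mapsto\nu((g\cdot k)^2)^{1/2}$ is $\sqrt{8a/M}$-Lipschitz. Its mean is at most $2a^{3/2}\le a^{1/4}/2$, so Gaussian concentration gives (12).

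(b) The left side is the quadratic form of $(\Gamma-\bar W)^n$ at $h$. By (11) and the Schur product theorem, $(\Gamma-\bar W)^n\preceq\Gamma^n\preceq a^{n-1}W$. The form of $W$ at $h$ equals $|h(k)|^2$.

(c) Similarly, $(\Gamma-\bar W)^n\preceq a^{n-3}\Gamma^3$, and $\Gamma^3=a^6r^3+O(a^7r^4)$ pointwise. Under $\mu\otimes\mu$, the variable $Dr$ is a sum of $d$ independent, centered, bounded terms. Hence $\mathbb Er^3$ and $\mathbb Er^4$ are $O(D^{-2})$. Finally, $a^6/D^2=a^2/M^2$.

(d) Take $h=\nu-\mu$. Expanding the product and applying the Schur product theorem gives

$$|\Omega|\,\mathbf 1\{x=y\}=\prod_j\bigl(1+\xi_j(x(j))\cdot\xi_j(y(j))\bigr)\preceq\sum_{n=0}^d\frac{(Dr)^n}{n!}.$$

The forms with $n=0,1$ vanish at $h$. For $n\ge2$ we have $r^n\preceq a^{-2n}\Gamma^n\preceq a^{-n-1}W$. So $|\Omega|\sum_xh(x)^2\le e^Da^{-d-1}|\nu(k)|^2$. Multiplying by $|\Omega|$ proves the claim. □

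## B Fourier representation and regular measures

### B.1 Inversion

Let $\Lambda\subset\mathbb R^D$ be the lattice generated by the differences $\xi(x)-\xi(y)$. Since $q_j\mid M$, it contains $\sum_i\xi(x_i)$ for every array. Let $\Lambda^*=\{\theta:\theta\cdot\Lambda\subset2\pi\mathbb Z\}$, with Voronoi cell $T$. This cell is a product of $d$ cells from a finite list. Thus $|\ln\operatorname{vol}T|=O(D)$, and its inradius is bounded below in terms of $q$. Moreover,

$$|\mu(e^{\mathrm i\theta\cdot\xi})|\le\exp\bigl(-\gamma\operatorname{dist}(\theta,\Lambda^*)^2\bigr).\tag{13}$$

Indeed, for one axis the modulus is periodic, equals $1$ only on the dual lattice, and is $1-|\theta|^2/2+o(|\theta|^2)$ near zero. Compactness gives (13) for that axis, and the bounds multiply.

Let $m$ be the law of $z=(s,g)$, where $s=\sqrt M\theta$, $\theta$ is uniform on $T$, and $g$ is an independent standard Gaussian vector in $\mathbb R^\Omega$. This law is invariant under every $O_y$. Write

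$$\hat\nu(z)=\nu(e^{\mathrm iz\cdot\Phi}),\qquad w(\mathbf x)=\exp\Bigl(-\tfrac12\Bigl|\sum_ik(x_i)\Bigr|^2\Bigr).$$

The weight $w$ is a constant multiple of the exponential in (4). Averaging $e^{\mathrm iz\cdot\sum_i\Phi(x_i)}$ over $z$ gives $\mathbf 1_{\rm balanced}\,w$. Therefore

$$Z(\nu):=\nu^{\otimes M}(\mathbf 1_{\rm balanced}\,w)=\int\hat\nu^M\,dm.\tag{14}$$

Stirling's formula and (5) give

$$p_*=M^{-D/2}e^{O(D)}=D^{-D/2}e^{o(M)}\ge e^{-10M/11-o(M)}.\tag{15}$$

### B.2 The set $\mathcal R$

We fix four constants in order. First, $\varepsilon>0$ is an absolute constant, small enough for Appendix C. Next, the subgaussian bound on $\xi$ lets us choose $L=L(q)\ge1$ with $\mu((|u\cdot\xi|-L)_+^2)\le\varepsilon/8$ for all unit $u$. Then $\delta=\delta(q)\in(0,\varepsilon/L^2]$ is chosen below the inradius of $T$. Finally, $\eta=\eta(q)>0$ is supplied by Lemma 2.

A probability measure $\nu$ belongs to $\mathcal R$ if:

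- **(R1)** $\nu(\xi)=0$;
- **(R2)** $\|\nu(\xi\xi^\top)-I\|\le\varepsilon$, and $\nu((|u\cdot\xi|-L)_+^2)\le\varepsilon$ for every unit $u$;
- **(R3)** $\int_{|s|>\delta\sqrt M}|\hat\nu|^M\,dm\le p_*e^{-\eta M}$.

These conditions are convex and translation invariant. Let $Q$ be the uniform law on balanced arrays.

**Lemma 2.** *For a suitable $\eta>0$, we have $Q(\nu_X\notin\mathcal R)\le e^{-\gamma M}$. Moreover, $\mathcal R$ contains every probability measure $\nu$ with $\nu(\xi)=0$ and $\|\nu/\mu-1\|_\infty\le1/M$.*

*Proof.* **Transfer from independent rows.** Fix $\beta>0$. Under $Q$, any fixed set of at most $(1-\beta)M$ rows has density at most $e^{O_\beta(D)}=e^{o(M)}$ with respect to IID rows. To see this, write the density as a product over columns. Its $j$th factor is the probability that the remaining IID labels have prescribed counts, divided by the probability that $M$ IID labels are balanced. By Stirling's formula the numerator is $O((\beta M)^{-(q_j-1)/2})$, and the denominator has order $M^{-(q_j-1)/2}$.

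**Condition (R2).** Take at least $M/3$ IID rows. For unit $u$, both $(u\cdot\xi)^2$ and $(|u\cdot\xi|-L)_+^2$ are subexponential with bounded parameter. Apply Bernstein's inequality on a $\min\{1/4,\sqrt\varepsilon/3\}$-net of the sphere, of size $e^{O(D)}$. Outside probability $e^{-\gamma M}$, the empirical mean of the first function is within $\varepsilon/2$ of $1$, and that of the second is at most $\varepsilon/4$, throughout the net.

The first estimate gives the operator norm bound. The square root of the second empirical mean is then $\sqrt2$-Lipschitz in $u$. It is therefore at most $(1/2+\sqrt2/3)\sqrt\varepsilon\le\sqrt\varepsilon$ on the sphere. Transfer this result to each half of the array and use convexity. Thus (R2) fails with $Q$-probability at most $e^{-\gamma M}$.

**Condition (R3).** We claim that, for some $\eta>0$,

$$\int_{|s|>\delta\sqrt M}\mathbb E_Q|\hat\nu_X(z)|^M\,dm\le p_*e^{-2\eta M}.\tag{16}$$

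By (12) and (15), the set where $\mu((g\cdot k)^2)>\sqrt a$ contributes at most $p_*e^{-M}$. Off this set, (13) gives

$$|\hat\mu(\ell z)|\le e^{-\gamma\operatorname{dist}(\ell\theta,\Lambda^*)^2}+\ell a^{1/4}\qquad(\ell=1,2,\dots).\tag{17}$$

Put $\ell_0=\lfloor a^{-1/8}\rfloor$. Let $\mathcal E$ be the set of $\theta\in T$ with $\operatorname{dist}(\ell\theta,\Lambda^*)\le\ell_0$ for some $1\le\ell\le\ell_0$. Multiplication by $\ell$ preserves the uniform measure on $\mathbb R^D/\Lambda^*$. The volume formula for a ball therefore gives

$$\Pr(\theta\in\mathcal E)\le\ell_0^{D+1}e^{O(D)}D^{-D/2}=p_*e^{o(M)}.$$

If $|\theta|>\delta$, then (17) bounds $|\hat\mu(z)|$ away from $1$. Hoeffding's inequality, transferred to each half of the array, bounds $|\hat\nu_X(z)|$ away from $1$ outside probability $e^{-\gamma M}$. Hence $\mathbb E_Q|\hat\nu_X(z)|^M\le e^{-\gamma M}$, and $\mathcal E$ contributes at most $p_*e^{-\gamma M}$ to (16).

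If $\theta\notin\mathcal E$, then (17) is $o(1)$ uniformly for $1\le\ell\le\ell_0$, and $\ell_0\to\infty$. Set $t=8/5$. The Fourier series of $e^{t\cos(\cdot)}$ converges absolutely, and its constant coefficient is

$$\sum_{n\ge0}\frac{0.64^n}{(n!)^2}=1.74998\ldots<\frac74.$$

So $\mu(e^{t\cos(z\cdot\Phi-\omega)})\le7/4$ for all real $\omega$. Take $\beta=10^{-4}$ and $n=\lfloor(1-\beta)M\rfloor$. With $\omega$ ranging over $M$ equally spaced angles,

$$M|\hat\nu_X(z)|\le\max_\omega\sum_{i\le n}\cos(z\cdot\Phi(X_i)-\omega)+\beta M+5.$$

Now use $y^M\le(et)^{-M}e^{tMy}$ for $y\ge0$, sum over $\omega$, and transfer the first $n$ rows. This gives

$$\mathbb E_Q|\hat\nu_X(z)|^M\le e^{o(M)}\Bigl(\frac{35}{32}\,e^{t\beta-1}\Bigr)^M\le e^{-0.91M},$$

because $\ln(35/32)+t\beta<0.0898$. Since $0.91>10/11$, (15) makes this at most $p_*e^{-\gamma M}$. This proves (16), and Markov's inequality completes the first assertion.

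**Measures near $\mu$.** Such a measure satisfies (R2) by the choice of $L$. Since $\mu=\mathbb E_Q\nu_X$, Jensen's inequality and (16) bound the $L^M(m)$ norm of $\hat\mu$ on $\{|s|>\delta\sqrt M\}$ by $p_*^{1/M}e^{-2\eta}$. Replacing $\mu$ by $\nu$ changes the norm by at most $1/M$. As $p_*^{1/M}\ge e^{-1}$, (R3) follows. □

## C Comparison within the regular set

**Proposition 3.** *Let $\nu\in\mathcal R$ and $\Delta=M^2|\nu(k)|^2$. Then*

$$Z(\nu)\le e^{-\Delta/4}Z(\mu)+4p_*e^{-\eta M}.$$

In this appendix, $\lesssim$ hides only absolute constants, independent of $\varepsilon$ and $q$. Each estimate holds once $M$ is large enough.

### C.1 A Gaussian shift

Put $v=M\nu(k)$, so that $|v|^2=\Delta$. Let $\chi(x)=v\cdot k(x)=M(\nu-\mu)(W(x,\cdot))$. Lemma 1(a) gives

$$|\chi|\le8a,\qquad\nu(\chi)=\Delta/M,\qquad\nu(\chi^2)\le8a\Delta/M.$$

Using $e^{-\chi}\le1-\chi+\chi^2$, we obtain $e^{\Delta/2}\nu(e^{-\chi})^M\le e^{-\Delta/3}$. Define the probability measure $\sigma=\nu e^{-\chi}/\nu(e^{-\chi})$. For each $s$,

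$$\mathbb E_g\,\hat\nu(s,g)^M=e^{\Delta/2}\nu(e^{-\chi})^M\,\mathbb E_g\bigl[e^{-\mathrm iv\cdot g}\hat\sigma(s,g)^M\bigr].\tag{18}$$

To verify this, expand both powers and use $e^{-|y|^2/2}=e^{|v|^2/2-v\cdot y}e^{-|y-v|^2/2}$ with $y=\sum_ik(x_i)$.

The density $d\sigma/d\nu$ differs from $1$ by $\lesssim a$ pointwise, and its variance under $\nu$ is $\lesssim a\Delta/M$. By (R1), (R2) and Lemma 1(a), each $\lambda\in\{\mu,\nu,\sigma\}$ satisfies (R2) with $2\varepsilon$ in place of $\varepsilon$, as well as

$$\lambda(kk^\top)\preceq\frac{8a}MI,\qquad\lambda(\Phi\Phi^\top)\preceq\frac2MI,\qquad M|\lambda(\Phi)|^2\lesssim a.\tag{19}$$

Put $h=\sigma-\mu$. Cauchy–Schwarz and the variance bound give

$$|Mh(\Phi)-(0,v)|^2=M^2|(\sigma-\nu)(\Phi)|^2\lesssim a\Delta.\tag{20}$$

In particular, $M^2|h(k)|^2\lesssim\Delta$.

### C.2 A convex domain

Let $B$ consist of those $(s,g)$ with $|s|\le\delta\sqrt M$ and $\sigma'((g\cdot k)^2)\le\sqrt a$ for every translate $\sigma'$ of $\sigma$. Averaging over translates gives the last inequality for $\mu$ too. The set $B$ is convex and invariant under $z\mapsto-z$ and every $O_y$. By (12), the constraints on $g$ remove measure at most $|\Omega|e^{-M/(64\sqrt a)}\le p_*e^{-\eta M}$.

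In (14), first discard $|s|>\delta\sqrt M$ using (R3), then apply (18), and then restrict to $B$. Truncate $Z(\mu)$ in the same way, without the shift. We obtain

$$\begin{aligned}Z(\nu)&\le e^{-\Delta/3}\Bigl|\int_Be^{-\mathrm iv\cdot g}\hat\sigma^M\,dm\Bigr|+2p_*e^{-\eta M},\\ \int_B\hat\mu^M\,dm&\le Z(\mu)+2p_*e^{-\eta M}.\end{aligned}\tag{21}$$

The last integral is real by symmetry.

Let $z\in B$ and $\lambda\in\{\mu,\sigma\}$. Then $\lambda(|e^{\mathrm iz\cdot\Phi}-1|^2)^{1/2}\le\sqrt2\delta+a^{1/4}\le2\delta$. Thus $|\hat\lambda-1|\le2\delta$, and we may use the principal logarithm. If $\Pi$ projects onto the $s$ coordinates, we claim that

$$\|M\nabla^2\log\hat\lambda+\Pi\|\lesssim\varepsilon\quad\text{on }B.\tag{22}$$

Take a real unit vector $u=(u_1,u_2)$, and set $\zeta=\sqrt M\,u\cdot\Phi$. Then

$$M\partial_u^2\log\hat\lambda=-\frac{\lambda(\zeta^2e^{\mathrm iz\cdot\Phi})}{\hat\lambda}+\Bigl(\frac{\lambda(\zeta e^{\mathrm iz\cdot\Phi})}{\hat\lambda}\Bigr)^2.$$

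By (R2) and (19), $|\lambda(\zeta^2)-|u_1|^2|\lesssim\varepsilon$ and $|\lambda(\zeta e^{\mathrm iz\cdot\Phi})|\lesssim\sqrt a+\delta$. Furthermore,

$$\zeta^2\le3L^2+3(|u_1\cdot\xi|-L)_+^2+3M(u_2\cdot k)^2,$$

so $\lambda(\zeta^2|e^{\mathrm iz\cdot\Phi}-1|)\lesssim L^2\delta+\varepsilon+a\lesssim\varepsilon$. These estimates bound the quadratic forms of the real and imaginary parts of the matrix in (22), proving the claim.

Define

$$U=M\log\hat\sigma-M\log\hat\mu-\mathrm iv\cdot g,\qquad\Theta=M\operatorname{Im}\log\hat\mu.$$

For $t\in[0,1]$, let $\mathbb E_t$ be expectation under the probability density on $B$ proportional to $|\hat\mu|^Me^{t\operatorname{Re}U-|g|^2/2}$. For small $\varepsilon$, (22) shows that each of these densities satisfies (10), and that $\|\nabla^2U\|\le1/4$. Up to a common positive factor, the two integrals in (21) equal $\mathbb E_0e^{\mathrm i\Theta+U}$ and $\mathbb E_0e^{\mathrm i\Theta}$. It remains to prove

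$$|\mathbb E_0e^{\mathrm i\Theta+U}|\le e^{\Delta/12}\,\mathbb E_0e^{\mathrm i\Theta}.\tag{23}$$

### C.3 Symmetry and iterated derivatives

The density at $t=0$ is even and invariant under every $O_y$. So $\alpha=\mathbb E_0e^{\mathrm iz\cdot\Phi(x)}$ is real and independent of $x$. Inequality (10) gives $\mathbb E_0(z\cdot\Phi(x))^2\le4a^2$, whence $1-2a^2\le\alpha\le1$. For any real signed measure $\lambda$,

$$\mathbb E_0\nabla^n\hat\lambda=\mathrm i^n\alpha\,\lambda(\Phi^{\otimes n}).\tag{24}$$

Applying (10) to successive derivatives yields

$$\mathbb E_0|\nabla^n\hat\lambda|^2\le\sum_{l\ge n}2^{l-n}|\lambda(\Phi^{\otimes l})|^2.\tag{25}$$

The remainder of the iteration vanishes because $2^l|\nabla^l\hat\lambda|^2\le(4a^2)^l\|\lambda\|_1^2$.

**The phase.** By (24) and $\mu(\Phi)=0$, the derivatives of $\operatorname{Im}\hat\mu$ of orders $0,1,2$ have mean zero. Three applications of (10), followed by (25) and Lemma 1(c), give

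$$\mathbb E_0\Theta^2\le4M^2\,\mathbb E_0(\operatorname{Im}\hat\mu)^2\le32M^2\,\mathbb E_0|\nabla^3\hat\mu|^2=O(a^2).$$

Since $\Theta$ is odd,

$$\mathbb E_0e^{\mathrm i\Theta}=\mathbb E_0\cos\Theta\ge\tfrac12.\tag{26}$$

**The gradient of $U$.** Let $F=M\hat h$. By (25), Lemma 1(b) and (20), $\mathbb E_0|\nabla^2F|^2\lesssim a\Delta$. By (24), $\mathbb E_0F=0$ and $\mathbb E_0\nabla F=\mathrm i\alpha Mh(\Phi)$. Hence (10) and (20) give

$$\mathbb E_0|\nabla F-\mathrm i(0,v)|^2\lesssim a\Delta,\qquad\mathbb E_0|F|^2\le2\,\mathbb E_0|\nabla F|^2\lesssim\Delta.$$

Direct differentiation shows that

$$\nabla U=\frac{\nabla F}{\hat\sigma}-\mathrm i(0,v)-\frac{F\,\nabla\hat\mu}{\hat\sigma\hat\mu}.$$

Here $|1/\hat\sigma-1|\lesssim\delta$, and $|\nabla\hat\mu|^2\lesssim1/M$ by (19). Therefore

$$\mathbb E_0|\nabla U|^2\lesssim(a+\delta^2+1/M)\Delta\lesssim\varepsilon^2\Delta.\tag{27}$$

**The mean of $U$.** Expanding the logarithm gives $|U-F/\hat\mu+\mathrm iv\cdot g|\lesssim|F|^2/M$. Let $J$ be $1$ or $e^{\mathrm i\Theta}$. Both $J$ and $\hat\mu$ are invariant under every $O_y$. Thus $\mathbb E_0[Je^{\mathrm iz\cdot\Phi(x)}/\hat\mu]$ and $\mathbb E_0[J\,g\cdot k(x)]$ do not depend on $x$. Summing these against $Mh$ and $M(\nu-\mu)$, which have mass zero, gives $\mathbb E_0[JF/\hat\mu]=\mathbb E_0[J\,v\cdot g]=0$. Consequently,

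$$|\mathbb E_0U|+|\mathbb E_0e^{\mathrm i\Theta}U|\lesssim\Delta/M\le\varepsilon^2\Delta.\tag{28}$$

### C.4 The exponential remainder

Set $G(t)=\mathbb E_t|\nabla U|^2$. The Hessian bound gives $|\nabla|\nabla U|^2|\le|\nabla U|/2$. By Cauchy–Schwarz and (10),

$$G'(t)=\operatorname{Cov}_t(|\nabla U|^2,\operatorname{Re}U)\le G(t),\qquad\Bigl|\frac d{dt}\mathbb E_tU\Bigr|=|\operatorname{Cov}_t(U,\operatorname{Re}U)|\le2G(t).$$

Integrate these inequalities, starting from (27) and (28). There is an absolute constant $C$ such that $y=C\varepsilon^2\Delta$ bounds $2G(t)$, $|\mathbb E_tU|$ and $|\mathbb E_0e^{\mathrm i\Theta}U|$ for all $t\in[0,1]$. It follows that

$$\mathbb E_t|U|^2\le y+y^2,\qquad\ln\mathbb E_0e^{t\operatorname{Re}U}=\int_0^t\mathbb E_\tau\operatorname{Re}U\,d\tau\le y.$$

Taylor's formula gives $|e^U-1-U|\le\int_0^1|U|^2e^{t\operatorname{Re}U}dt$. Hence

$$|\mathbb E_0e^{\mathrm i\Theta}(e^U-1)|\le y+(y+y^2)e^y\le2ye^{2y}.$$

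By (26), the left side of (23) is at most $(1+4ye^{2y})\,\mathbb E_0e^{\mathrm i\Theta}\le e^{4y}\,\mathbb E_0e^{\mathrm i\Theta}$. Choosing $\varepsilon$ with $4C\varepsilon^2\le1/12$ proves (23). Together with (21), this proves Proposition 3. □

## D Exact domination and coverage

Let $Z_{\mathcal R}(\nu)=\nu^{\otimes M}(\mathbf 1\{\nu_{\mathbf x}\in\mathcal R\}\,w)$. If $\nu_{\mathbf x}\in\mathcal R$, Lemma 1(a) gives $|\nu_{\mathbf x}(k)|^2\le8a/M$, so $w(\mathbf x)\ge e^{-4aM}$. Lemma 2 then yields

$$Z_{\mathcal R}(\mu)\ge p_*e^{-o(M)},\qquad0\le Z(\mu)-Z_{\mathcal R}(\mu)\le p_*e^{-\gamma M}.\tag{29}$$

Thus $P$ is well defined, and it is balanced by (R1). It is invariant under translating all rows by a common element. Each $X_i$ therefore has law $\mu$, and each slot has law $\mathbb P_{\rm ref}$. By homogeneity, Theorem 1 follows once we show that $\mu$ is the unique probability measure maximizing

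$$R(\nu)=\frac{Z_{\mathcal R}(\nu)}{Z_{\mathcal R}(\mu)}=\mathbb E_P\prod_i\frac{\nu(X_i)}{\mu(X_i)}.$$

### D.1 Removing the error

Since $Z_{\mathcal R}\le Z$, Proposition 3 and (29) give a constant $\gamma_0>0$ such that, with $\Delta_0=e^{-\gamma_0M}$,

$$R(\nu)\le e^{-\Delta/4}+\Delta_0^2\qquad(\nu\in\mathcal R).$$

If $\Delta\ge\Delta_0$, this is at most $1-\Delta_0/5$. If $\Delta=0$, Lemma 1(d) gives $\nu=\mu$.

Suppose $0<\Delta<\Delta_0$. Write $\nu=\mu(1+t_0u)$, where $t_0=\sqrt{\Delta/\Delta_0}$. By Lemma 1(d), $\|u\|_\infty^2\le e^{o(M)}\Delta_0\le M^{-2}$. Lemma 2 shows that $\mu(1+u)\in\mathcal R$, and its value of $\Delta$ is $\Delta_0$. Hence $R(\mu(1+u))\le1-\Delta_0/5$.

Expand $\mathbb E_P\prod_i(1+tu(X_i))$ in $t$. The linear term is $tM\mu(u)=0$, so for $0\le t\le1$,

$$R(\mu(1+tu))=1+b_2t^2+\operatorname{rem}(t),\qquad|\operatorname{rem}(t)|\le\sum_{n\ge3}\frac{(tM\|u\|_\infty)^n}{n!}\le t^3e^{o(M)}\Delta_0^{3/2}\le\frac{t^2\Delta_0}{20}.$$

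Taking $t=1$ gives $b_2\le-3\Delta_0/20$. Taking $t=t_0$ then gives $R(\nu)\le1-\Delta/10$. We have shown that $R<1$ on $\mathcal R\setminus\{\mu\}$.

### D.2 Every maximizer is regular

Let $\nu$ maximize $R$ over all probability measures, so $R(\nu)\ge R(\mu)=1$. The partial derivatives of $R$ agree on the support of $\nu$. By Euler's identity for a homogeneous polynomial, their common value is $MR(\nu)$. Thus, for every $x$,

$$\nu(x)=\frac{\nu(x)\,\partial_xR(\nu)}{MR(\nu)}=\frac1{R(\nu)}\,\mathbb E_P\Bigl[\nu_X(x)\prod_i\frac{\nu(X_i)}{\mu(X_i)}\Bigr].$$

This expresses $\nu$ as a convex combination of empirical measures in $\mathcal R$. Hence $\nu\in\mathcal R$, and Appendix D.1 gives $\nu=\mu$. Theorem 1 is proved. □

### D.3 Proof of Theorem 2

Fix $c>0$ and put $f=1-p_c$ and $f_j=1-p_{c,j}$. If some $f_j(b)=0$, then $f$ vanishes on a stratum that every balanced array meets. In that case $A_c^{\rm BRS}=A_c^{(j)}=0$.

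Otherwise, $\tilde f(x)=f(x)/f_j(x(j))$ has mean $1$. Balance and (6) give

$$A_c^{\rm BRS}=A_c^{(j)}\,\mathbb E_P\prod_i\tilde f(X_i)\le A_c^{(j)}.$$

Equality holds exactly when $\tilde f$ is constant, that is, when $p_c$ depends only on $x(j)$. The AM–GM inequality gives $A_c^{(j)}\le A_c^{\rm IID}$. Since $\mathbb EK=\sum_{c>0}(1-A_c)\le M$, the coverage ordering and its equality cases follow. Every scheme has expected success count $M\sum_{c>0}\bar p_c$.

For (8), put $\ell(x)=\sum_j(f_j(x(j))-\mu(f))$. Its summands are independent, centered and bounded by $1$. Also

$$V:=\sum_j\operatorname{Var}(f_j)=\mu(\ell^2)=\mu(f\ell)\le\operatorname{Var}_\mu(f)\le\tfrac14.$$

The bound $e^{-y/2}\le1-y/2+0.15y^2$ on $[-1,1]$ gives $\mu(e^{-\ell/2})\le e^{0.15V}\le1+V/6$. As $0\le f\le1$,

$$\mu(fe^{-\ell/2})\le\mu(f)-\frac V2+\mu\Bigl(e^{-\ell/2}-1+\frac\ell2\Bigr)\le\mu(f)-\frac V3.$$

Balance gives $\sum_i\ell(X_i)=0$. Applying (6) to $fe^{-\ell/2}$ therefore proves (8). □

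## E Proof of the lower bound

Let $X_1,\dots,X_M$ be the cells of a universal law. No assumption on its marginals is needed.

**Product domination.** Fix $f:\Omega\to[0,1]$, with stratum means $f_j(b)$. Divide each fiber $\{x\}\times[0,1]$ into $n$ equal intervals. Form a random target set by including each interval independently with probability $1-f(x)$. Given the batch, the probability of missing the target is at least $\prod_if(X_i)$, since repeated intervals only remove factors. Apply universality, average over the target, and let $n\to\infty$. The law of large numbers and AM–GM give

$$\mathbb E\prod_if(X_i)\le\prod_bf_j(b)^{M/q_j}\le\mu(f)^M.\tag{30}$$

By homogeneity this holds for all $f\ge0$.

**Balance.** Let $N$ count the points with $x(j)=b$. Taking $f=\exp(\pm\mathbf 1\{x(j)=b\})$ in (30) gives $\mathbb E\cosh(N-M/q_j)\le1$. Hence $N=M/q_j$ almost surely.

**Counting.** Let $N_x$ be the number of points in cell $x$. Fix nonnegative integers $(n_x)$ with sum $M$, and apply (30) to $f(x)=n_x/(M\mu(x))$. With $0^0=1$,

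$$\Pr(N_x=n_x\ \forall x)\le M^M\prod_x\frac{\mu(x)^{n_x}}{n_x^{n_x}}\le\frac{M^M}{M!}\cdot M!\prod_x\frac{\mu(x)^{n_x}}{n_x!}.$$

The last factor is the IID probability of these counts. Summing over balanced count vectors proves (9).

Stirling's bounds and $q_j\le2^{q_j-1}$ show that the $j$th factor of $p_*$ is at most

$$q_j^{q_j/2}(2\pi M)^{-(q_j-1)/2}\le(\pi M/q_j)^{-(q_j-1)/2}.$$

Since $M!/M^M\ge e^{-M}$, inequality (9) implies

$$M\ge\frac12\sum_j(q_j-1)\ln\frac{\pi M}{q_j}\ge\frac D2\ln\frac{\pi M}q.$$

The first inequality and $M\ge q_j$ give $M>D/2$. Substitution gives $M\ge\frac D2\ln(D/q)$, so $\pi M/q>D$ for large $D$. A second substitution gives $M>\frac12D\ln D$.

**Nonpositive covariances.** For distinct cells $x,y$, choose a stratum containing $x$ but not $y$. Its count is constant, so its covariance with the count of its complement is zero. This covariance is a sum of nonpositive terms, one of which is $\operatorname{Cov}(N_x,N_y)$. Hence all distinct cell counts are uncorrelated. Their sum is constant, so each is constant. Applying (30) to the indicator of the occupied cells shows that those cells have $\mu$-measure $1$. Therefore $M\ge|\Omega|=\prod_jq_j$. □
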